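# An Almost-Linear Algorithm for Packing Bibranchings, and Dijoins in Source–Sink Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digraph is source–sink connected if each of its source components reaches each of its sink components. Schrijver, and Feofiloff and Younger, proved that in such a digraph the maximum number of disjoint dijoins equals the minimum size of a directed cut. We give a randomized algorithm that finds a maximum packing with high probability in time $m^{1+o(1)}$, however many dijoins the packing contains. Here $m$ is the size of the digraph, with parallel arcs counted separately. The same bound holds for packing bibranchings in an arbitrary digraph, and for Schrijver's common generalization of the two problems. The algorithm calls the known almost-linear algorithms for minimum-cost flow and for packing spanning trees and branchings.

## 1. INTRODUCTION

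Let $D=(V,A_0)$ be a digraph that is not strongly connected, and let $A$ be a second set of arcs on $V$. Parallel arcs are allowed. A set $B\subseteq A$ is *strengthening* if $(V,A_0\cup B)$ is strongly connected. Let $\tau$ be the minimum number of arcs of $A$ entering a set $U$, over all nonempty proper subsets $U$ of $V$ that are entered by no arc of $A_0$. There cannot be more than $\tau$ disjoint strengthening sets.

Call $D$ *source–sink connected* if, after its strong components are contracted, every source reaches every sink. Schrijver [19] proved that $\tau$ disjoint strengthening sets then exist. Two cases of his theorem are of particular interest.

First, let $A$ consist of the reversed arcs of $D$. The strengthening sets then correspond to the *dijoins* of $D$, the arc sets that meet every directed cut. This gives Woodall's conjecture [22] for source–sink connected digraphs, which was also proved by Feofiloff and Younger [8].

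Second, let the vertex set of a digraph with arc set $A$ be partitioned into nonempty sets $S$ and $T$. A *bibranching* is an arc set in which every vertex of $S$ reaches $T$ and every vertex of $T$ is reached from $S$. Add a vertex $h$, and let $A_0$ consist of arcs from every vertex of $T$ to $h$ and from $h$ to every vertex of $S$. The strengthening sets are then the bibranchings. For $S=\{r\}$ the minimal ones are the *$r$-branchings*, the spanning trees directed away from $r$. If all arcs go from $S$ to $T$, bibranchings are edge covers of a bipartite graph.

We study the algorithmic form of the theorem:

> *Given:* a source–sink connected digraph $D=(V,A_0)$ that is not strongly connected, and an arc set $A$.
>
> *Find:* a maximum number of disjoint strengthening sets.

Put $m:=|V|+|A_0|+|A|$. Capacities must be represented by parallel arcs; we do not treat capacities given in binary.

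Keijsper and Pendavingh [15] showed that a minimum-weight bibranching can be found within the time bounds then known for branchings and bipartite edge covers. For packing, both special cases can now be solved in almost-linear time. Bipartite edge colouring has long been known to take near-linear time [12], and an $m^{1+o(1)}$ bound for packing branchings appeared recently [23].

For bibranchings and dijoins, the known proofs give polynomial algorithms [8, 19, 20], but we know of no bound close to linear. The closest earlier result is by Keijsper [14]. It concerns *$S$–$T$ connectors* of an undirected graph, the edge sets of spanning subgraphs in which every component meets both $S$ and $T$. She packs them in $O(nm)$ time, for $n$ vertices, plus the time needed to pack spanning trees.

**THEOREM 1.** *If $D$ is source–sink connected and not strongly connected, a randomized algorithm finds $\tau$ disjoint strengthening sets in time $m^{1+o(1)}$ with high probability. In particular, this bound holds for maximum packings of dijoins in source–sink connected digraphs, and of bibranchings in arbitrary digraphs.*

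The last part of the algorithm is deterministic and uses no subroutines.

**THEOREM 2.** *Let $H$ be a digraph whose $n$ vertices are partitioned into nonempty sets $S$ and $T$, and let $k\ge2$. Suppose we are given $k$ disjoint spanning trees of $H/S$ directed away from $S$, and $k$ disjoint spanning trees of $H/T$ directed towards $T$. Then $k$ disjoint bibranchings can be found in their union in time $O(kn\log k\log(kn))$.*

Section 2 describes the algorithm, which has three phases, and Section 3 bounds its running time. The main difficulty is that the arcs of $A_0$ are shared by all members of the packing. We therefore cannot afford to search $D$ even once for each member.

Phase 1 eliminates all vertices except the sources and sinks, once for each of the two directions of connectivity. The existence of such a reduction is a splitting-off result of the kind proved in [1]. The fast splitting-off algorithm of [2] loses a factor polynomial in the connectivity. We show that in our situation a single submodular flow determines the whole reduction. To compute it, we use a flow network that assigns edges to the edges of a current tree, an idea taken from Fleischmann, Li, Saranurak and Wang [10].

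Phase 2 combines the two reductions into one bibranching instance. It uses Pym's linking argument [18], in the stable matching form given by Fleiner [9].

Phase 3 proves Theorem 2. Exchanges between two colour classes go back to Davies and McDiarmid [4], and are used for connectors in [14] and for bibranchings in [20, Chapter 54]. We perform each exchange in linear time, and schedule many at once in the manner of Gabow and Kariv [12].

We use the following algorithms.

**(A1)** In a network of size $M$ with polynomially bounded integer data, an integral minimum-cost flow can be found in time $M^{1+o(1)}$ [3].

**(A2)** In a graph of size $M$, $k$ disjoint spanning trees can be found in time $M^{1+o(1)}$ if they exist. The same holds for $k$ disjoint $r$-branchings in a digraph [23].

These algorithms may be randomized. We assume in Section 2 that they answer correctly, and remove this assumption in Section 3.

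We also use two classical theorems. A graph on $R$ with $k(|R|-1)$ edges splits into $k$ spanning trees if and only if every nonempty $U\subseteq R$ spans at most $k(|U|-1)$ edges [17]. A digraph has $k$ disjoint $r$-branchings if and only if every nonempty vertex set avoiding $r$ is entered by at least $k$ arcs [6].

Contract the strong components of $D$ and delete loops, so that $D$ is acyclic. From now on, $S$ is its set of **sinks** and $T$ its set of **sources**. These sets are disjoint, since $D$ is source–sink connected and has at least two vertices.

A *route* is a directed walk in $(V,A_0\cup A)$. A family of routes is *disjoint* if no arc of $A$ occurs in it more than once. Arcs of $A_0$ may be repeated. If all ends lie in $S\cup T$, the *skeleton* of the family is the digraph on $S\cup T$ with one arc for each route, from its first vertex to its last.

The routes of a bibranching of the skeleton yield a strengthening set. Indeed, every vertex reaches a sink in $D$, and from there reaches a source along the routes. That source reaches all sinks in $D$. The sinks together reach all sources along the routes, and the sources reach all vertices in $D$. So it suffices to find a disjoint family of routes, and $\tau$ disjoint bibranchings in its skeleton.

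## 2. ALGORITHM

Fix an integer $k$ with $1\le k\le\tau$. We construct $k$ disjoint strengthening sets. Put $K:=k|T|$. Every source is entered by at least $k$ arcs of $A$, so $K\le m$.

The aim of Phase 1 is a disjoint family of routes from $S\cup T$ to $T$ with the following property.

**(P)** In the skeleton, every nonempty subset of $T$ is entered by at least $k$ arcs.

Let $R:=T\cup\{r\}$, where $r$ is a new vertex that represents $S$. Define $\sigma:V\to R$ as follows. For $v\in S$, put $\sigma(v)=r$. For any other $v$, let $\sigma(v)$ be a source from which $v$ is reachable in $D$.

Let $E$ be the set of arcs $(u,v)\in A_0\cup A$ with $\sigma(u)\ne\sigma(v)$. We also regard each such arc as an undirected edge $\sigma(u)\sigma(v)$, which gives a graph $G=(R,E)$. A route beginning with $(u,v)\in E$ can be made to start at either end of this edge. For $\sigma(u)$, put a path of $D$ in front of it. For $\sigma(v)$, first drop the initial arc and then do the same. Starting at $r$ means starting in $S$, and in that case no path is added.

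We look for routes whose initial arcs form $k$ spanning trees of $G$. Write $E[U]$ for the set of edges spanned by $U$, and let

$$Z:=\{z\in\mathbb R_+^E \mid z(E)=K,\ \ z(E[U])\le k(|U|-1)\text{ for }\emptyset\ne U\subseteq R\}.$$

This is $k$ times the spanning tree polytope of $G$.

The routes are traced backwards in a network $N$ with node set $V\cup A_0\cup A$. For each $a=(u,v)\in A_0\cup A$, the network has arcs $(v,a)$ and $(a,u)$. The arc $(v,a)$ has capacity $1$ if $a\in A$, and all other capacities are $K$. Let $\Phi$ be the set of nonnegative flows $f$ within these capacities that have

- net outflow $k$ at each node of $T$;
- a nonnegative net inflow, denoted $z_f(a)$, at each node $a\in E$;
- conservation at all other nodes.

An integral $f\in\Phi$ decomposes into a disjoint family of routes, of which $z_f(a)$ begin with $a$ and exactly $k$ end at each vertex of $T$. Put $\Phi^*:=\{f\in\Phi\mid z_f\in Z\}$.

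**LEMMA 1.** *$\Phi^*$ is a nonempty integral polytope.*

*Proof.* The net inflows of $f$ are required to lie in an integral base polytope. Thus $\Phi^*$ is a submodular flow polytope, and it is integral [7].

For $X\subseteq E$, let $g(X)$ be the maximum number of disjoint routes that begin with an arc of $X$ and end in $T$, with at most $k$ ending at each vertex. This is the rank function of the polymatroid of inflows at $E$ that are attainable in $N$ with supplies at most $k$. By the polymatroid intersection theorem [5], $\Phi^*$ is nonempty provided that

$$g(X)+k\operatorname{rank}_G(E\setminus X)\ge K\qquad\text{for all }X\subseteq E.$$

Let $U_0,\dots,U_p$ be the components of $(R,E\setminus X)$, with $r\in U_0$. The rank of $E\setminus X$ is $|T|-p$, so we must show that $g(X)\ge kp$.

For each $i\ge1$, choose $t_i\in U_i$. Every set that contains $t_i$ and avoids $S$ is entered by an arc of $A_0$ or by $k$ arcs of $A$. By Menger's theorem there are $k$ disjoint routes from $S$ to $t_i$. Shorten each of them so that it begins with its last arc entering $\s igma^{-1}(U_i)$. This arc belongs to $X$. All arcs of the shortened routes have their heads in $\sigma^{-1}(U_i)$, so routes for different $i$ share no arc. ∎

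In particular, $G$ is connected. To find an integral point of $\Phi^*$, we replace the condition $z_f\in Z$ by a flow condition that depends on a spanning tree $F$ of $G$.

Choose a vertex $q$ of $F$ whose deletion leaves components with at most half of the vertices each. Call $q$ a *centre* of every vertex of $F$, and continue recursively in the components of $F-q$. Each vertex gets at most $\ell:=1+\lfloor\log_2|R|\rfloor$ centres. A centre $q$ of $u$ is also a centre of every vertex on the $u$–$q$ path in $F$. The last common centre of two vertices lies on the path between them.

We build an acyclic network $N_F$. It has the nodes $a\in E$, a node $[u,q]$ for each centre $q\ne u$ of each vertex $u$, and a further node, called an *outlet*, for each edge of $F$. Its arcs are as follows.

- If $a\in E$ joins $u$ and $v$ in $G$, and $q$ is their last common centre, there are arcs from $a$ to those of $[u,q]$ and $[v,q]$ that exist.
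- If $u'$ follows $u$ on the $u$–$q$ path in $F$, there is an arc from $[u,q]$ to the outlet of $uu'$. If $u'\ne q$, there is also an arc from $[u,q]$ to $[u',q]$.

The outlets and the nodes $[u,q]$ have capacity $k$, and there are no other capacities. Call $z\in\mathbb R_+^E$ *$F$-admissible* if the supplies $z(a)$ can be sent to the outlets simultaneously. Put $L:=2\ell$, and let $\chi^F$ be the incidence vector of $F$.

**LEMMA 2.** *Every $z\in Z$ is $F$-admissible. Conversely, if $z$ is $F$-admissible and $z(E)=K$, then*

$$\frac1L\,z+\Bigl(1-\frac1L\Bigr)k\chi^F\in Z.\tag{1}$$

*Proof.* Give the node of an edge $uv\in E$, and the outlet of an edge $uv\in F$, the vector $\pm(e_u-e_v)\in\mathbb R^R$. Give $[u,q]$ the vector $e_u-e_q$. The vector of any node other than an outlet lies in the span of the vectors of its out-neighbours.

Suppose a set $C$ of capacitated nodes meets all paths from $X\subseteq E$ to the outlets. By induction in reverse topological order, the vectors of $C$ span those of $X$. Hence every $z\in Z$ satisfies

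$$z(X)\le k\operatorname{rank}_G(X)\le k|C|.$$

The first assertion follows from the max-flow min-cut theorem.

For the second, let $U\subseteq R$ be nonempty, and let $\gamma$ be the number of components of $F[U]$. Let $F'$ be the smallest subtree of $F$ containing $U$. Call $u\in U$ an *exit* if it has a neighbour in $F'$ outside $U$.

Contract the components of $F[U]$ in $F'$. In the resulting tree, every other vertex has degree at least two. The degrees of the $\gamma$ contracted vertices therefore sum to at most $2(\gamma-1)$. So there are at most $2(\gamma-1)$ exits.

A path in $N_F$ from an edge $uv\in E[U]$ follows an initial segment of the $u$–$v$ path, or of the $v$–$u$ path, in $F'$. If the segment stays in $U$, the path ends at the outlet of one of the $|U|-\gamma$ edges of $F[U]$. Otherwise it passes a node $[x,q]$ with $x$ an exit. There are at most $L(\gamma-1)$ such nodes. Thus

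$$z(E[U])\le k\bigl(|U|-\gamma+L(\gamma-1)\bigr).$$

Adding $(L-1)k\chi^F(E[U])=(L-1)k(|U|-\gamma)$ gives at most $Lk(|U|-1)$. The vector in (1) has total $K$, so it lies in $Z$. ∎

We identify a nonnegative integer vector on $E$ with the graph having these edge multiplicities. Let $d$ be the number of arcs of $N$, and put $s:=\lceil L\ln(128d^3K^3)\rceil$.

**Phase 1.**

Give each arc of $N$ an independent, uniformly random cost $w\in\{1,\dots,4dK\}$. Choose any spanning tree $F$ of $G$. Execute the following $s+1$ times.

> *Loop 1*
>
> 1. Among the $f\in\Phi$ for which $z_f$ is $F$-admissible, find an integral one of minimum cost $wf$.
> 2. Partition $z_f+(L-1)k\chi^F$ into $Lk$ spanning trees.
> 3. Replace $F$ by one of these trees, chosen uniformly at random.

For the last $f$, partition $z_f$ into $k$ spanning trees. Report failure if this is impossible. Decompose $f$ into routes, so that each edge of each tree belongs to its own route. Then apply the following operation once to each of these $K$ edges, in turn.

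> *Turn.* Let the route of the edge end at $t$. Delete the edge from its current tree. Let $u$ be the end of the edge that now lies in the component not containing $t$. Insert the edge $ut$ in the tree, and make the route start at $u$.

Step 1 of the loop is one minimum-cost flow problem: join $N$ and $N_F$ at the nodes of $E$, and give the arcs of $N_F$ cost zero. It is feasible by Lemmas 1 and 2. Step 2 is possible by (1). The edges inserted by Turn need not belong to $G$.

**CLAIM 1.** *Phase 1 succeeds with probability at least $1/2$. When it succeeds, its routes are disjoint and satisfy (P).*

*Proof.* Suppose first that the phase succeeds. Turn keeps each tree spanning and adds no arc of $A$ to any route. Afterwards the skeleton, with $S$ contracted to $r$ and orientations ignored, is the union of $k$ spanning trees. A nonempty $U\subseteq T$ therefore spans at most $k(|U|-1)$ arcs. Exactly $k|U|$ arcs have their heads in $U$. This proves (P).

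To bound the probability, we first apply the isolation argument of [16]. Fix the costs of all arcs but one. The minimum of $wf$ over $\Phi^*$ is a concave piecewise linear function of the remaining cost, with slopes in $\{0,\dots,K\}$. It has at most $K$ breakpoints, and two optima can differ on that arc only at a breakpoint. A union bound over the $d$ arcs shows that, with probability at least $3/4$, there is a unique optimum $f^*$. Fix such a $w$. Then $f^*$ is integral, and we put $z^*:=z_{f^*}$.

Let $\mathcal C$ consist of the $2d$ cost vectors $Kw\pm e_j$, where $j$ ranges over the arcs of $N$. Every other integral point of $\Phi^*$ has $w$-cost at least $wf^*+1$, and differs from $f^*$ by at most $K$ in each coordinate. Hence $f^*$ is optimal for every $c\in\mathcal C$.

By the optimality criterion for submodular flows [11, Section 5], for each $c\in\mathcal C$ there is a vector $\pi_c\in\mathbb Z^E$ such that

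$$c(f-f^*)\ge\pi_c(z_f-z^*)\qquad\text{for all }f\in\Phi,\tag{2}$$

$$\pi_c(z-z^*)\ge0\qquad\text{for all }z\in Z.\tag{3}$$

The entries of $\pi_c$ can be taken to be shortest-path potentials in the auxiliary digraph of $f^*$. Its residual arcs have lengths $\pm c(j)$ and its exchange arcs have length zero. Thus $|\pi_c(a)|\le\sum_j|c(j)|\le8d^2K^2$. These vectors are used only in the analysis.

Number the iterations $0,\dots,s$. Let $F_i$ and $f_i$ be the tree and the flow in step 1 of iteration $i$, and write $z_i:=z_{f_i}$. Define

$$\Psi_i:=\sum_{c\in\mathcal C}\pi_c(k\chi^{F_i}-z^*).$$

By (3), every term is a nonnegative integer. Also $\Psi_0\le2d\cdot8d^2K^2\cdot2K=32d^3K^3$.

By Lemma 2, $f^*$ is a candidate in step 1, so $wf_i\le wf^*$. Summing (2) over $\mathcal C$ gives

$$\sum_{c\in\mathcal C}\pi_c(z_i-z^*)\le2dK\,w(f_i-f^*)\le0.$$

Given everything before step 3, the expectation of $k\chi^{F_{i+1}}$ is $z_i/L+(1-1/L)k\chi^{F_i}$. Therefore

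$$\mathbb E\,\Psi_{i+1}\le(1-1/L)\,\mathbb E\,\Psi_i.$$

By the choice of $s$, we have $\mathbb E\,\Psi_s\le1/4$. So $\Psi_s=0$ with probability at least $3/4$.

Suppose $\Psi_s=0$. Then $\pi_c(k\chi^{F_s}-z^*)=0$ for every $c$. Applying (3) to the vector (1) gives $\pi_c(z_s-z^*)\ge0$. Now (2) gives $c(f_s-f^*)\ge0$. For every arc $j$ and both signs, this says that

$$\pm\bigl(f_s(j)-f^*(j)\bigr)\ge K\,w(f^*-f_s)\ge0.$$

Hence $f_s=f^*$, so $z_s\in Z$ and the phase succeeds. This happens with probability at least $9/16$. ∎

Let $\mathcal P$ be the family found in Phase 1. Run the phase a second time with all arcs reversed. This gives a disjoint family $\mathcal Q$ of routes from $S$ to $S\cup T$ with the opposite property.

**(Q)** In the skeleton, every nonempty subset of $S$ is left by at least $k$ arcs.

An arc of $A$ may occur in both families. The next phase removes these repetitions.

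**Phase 2.**

> 1. Form a bipartite multigraph on $\mathcal P$ and $\mathcal Q$. Each arc of $A$ that lies on some $P\in\mathcal P$ and some $Q\in\mathcal Q$ gives an edge $PQ$.
> 2. Let each $Q$ prefer its earlier arcs and each $P$ its later arcs. Find a stable matching.
> 3. For each arc $a$ of the matching, joining $P$ and $Q$, replace these two routes by one route that follows $Q$ up to and including $a$, and $P$ thereafter. Keep all unmatched routes.

**CLAIM 2.** *The resulting family is disjoint and satisfies (P) and (Q).*

*Proof.* An arc of the matching occurs exactly once. Suppose another arc $b\in A$ lies on the retained parts of both $P$ and $Q$. Then $Q$ is unmatched or is matched at an arc after $b$. Likewise, $P$ is unmatched or is matched at an arc before $b$. Both prefer $b$, contrary to stability.

Every arc of the skeleton of $\mathcal P$ is either kept, or replaced by an arc with the same head and with its tail in $S$. Different arcs have different replacements. So (P) is preserved, and by symmetry so is (Q). ∎

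Let $H$ be the skeleton of this family. By (P), (Q) and (A2), we can find disjoint spanning trees $X_1,\dots,X_k$ of $H/S$ directed away from $S$, and disjoint spanning trees $Y_1,\dots,Y_k$ of $H/T$ directed towards $T$. We are now in the situation of Theorem 2.

Each $X_i\cup Y_i$ is a bibranching. Call an arc a *conflict* if it lies in $X_i\cap Y_j$ with $i\ne j$. Conflicts go from $S$ to $T$, and the bibranchings are disjoint when there are none.

In the following lemma, a *root arc* is an arc leaving $r$. The elimination used in the proof resembles one of Georgiadis and Tarjan [13].

**LEMMA 3.** *Let $X$ and $X'$ be disjoint $r$-branchings on $T\cup\{r\}$. There is a collection of disjoint pairs of root arcs with the following property. Every 2-colouring of the root arcs that splits each pair extends to a 2-colouring of $X\cup X'$ in which both colour classes are $r$-branchings. The pairs, and any such extension, can be found in time $O(|T|)$.*

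*Proof.* We use induction on $|T|$, the case $T=\emptyset$ being trivial. At least two of the $2|T|$ arcs are root arcs, so some $v\in T$ has at most one leaving arc. Denote that arc, if it exists, by $c=(v,x)$. Let $a$ and $b$ be the arcs entering $v$.

*Case 1: both $a$ and $b$ are root arcs.* Delete $v$. If $c$ exists, replace it in its branching by a root arc $c'=(r,x)$. This gives two disjoint branchings on fewer vertices. Take their pairs, omit the pair containing $c'$ if there is one, and add $\{a,b\}$.

Given a colouring that splits these pairs, colour $c'$ differently from its partner, or arbitrarily if it has none. Extend by induction, and give $c$ the colour of $c'$. Both colours reach $v$ directly from $r$, so both classes are branchings.

*Case 2: at most one of $a$ and $b$ is a root arc.* Choose the names so that $b$ is not a root arc. If neither is a root arc and $c$ exists, let $a$ be the arc in the same branching as $c$.

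Delete $v$. If $c$ exists, replace it in its branching by an arc $c'$ from the tail of $a$ to $x$. This either shortcuts a path or attaches $x$ to the root. In a branching not containing $c$, the vertex $v$ was a leaf. So we again have two disjoint branchings. Take their pairs, letting $c'$ stand for $a$ if $a$ is a root arc.

Extend a given colouring by induction. If $c$ exists, give $a$ and $c$ the colour of $c'$. Otherwise give $a$ its prescribed colour, or any colour if none is prescribed. Give $b$ the other colour. Each class changes by the subdivision of an arc or by the addition of a leaf, so it is a branching.

For the running time, maintain the out-degrees and a list of the vertices of out-degree at most one. Each deletion then takes constant time. Record all pairs $\{a,b\}$ arising in Case 1, identifying $c'$ with the root arc it stands for in Case 2. The recorded pairs are disjoint, and the required pairs are those consisting of two original root arcs. To extend a colouring, colour the root arcs created in Case 1 so that all recorded pairs are split, and undo the deletions in reverse order. ∎

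For a set $I\subseteq\{1,\dots,k\}$ whose size is a power of two, define the following routine.

> *Merge$(I)$.* If $|I|=1$, return. Otherwise:
>
> 1. Divide $I$ into halves $I_0$ and $I_1$, and choose a bijection $i\mapsto i'$ from $I_0$ to $I_1$.
> 2. For each $i\in I_0$, compute the pairs of Lemma 3 for $X_i,X_{i'}$ and, with arcs reversed, for $Y_i,Y_{i'}$.
> 3. Colour the $S$–$T$ arcs of all these trees with $0$ and $1$ so that every pair is split.
> 4. Extend this colouring to each $X_i\cup X_{i'}$ and each $Y_i\cup Y_{i'}$. The classes of colour $0$ become $X_i$ and $Y_i$, and those of colour $1$ become $X_{i'}$ and $Y_{i'}$.
> 5. Call Merge$(I_0)$ and Merge$(I_1)$.

An arc lies in at most one pair coming from the $X$-trees and at most one coming from the $Y$-trees. The pairs therefore form the union of two matchings, which is bipartite. So step 3 is possible.

If $k=1$, there are no conflicts. Otherwise let $\kappa$ be the largest power of two not exceeding $k$. Partition $\{1,\dots,k\}$ into at most four blocks, each of size at most $\kappa/2$.

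**Phase 3.**

While there is a conflict, execute the following.

> *Loop 3*
>
> 1. Choose two blocks whose union contains both indices of as many conflicts as possible.
> 2. Enlarge this union to a set $I$ of size $\kappa$, and call Merge$(I)$.

**CLAIM 3.** *Each iteration of Loop 3 removes at least one sixth of the conflicts and creates none. On termination, the sets $X_i\cup Y_i$ are $k$ disjoint bibranchings.*

*Proof.* Merge$(I)$ keeps the $X$-trees disjoint and the $Y$-trees disjoint. It also preserves the sets $\bigcup_{i\in I}X_i$ and $\bigcup_{i\in I}Y_i$.

Consider an arc that belongs to both sets. After step 4, its two indices lie in the same half of $I$, the one given by its colour. By induction they are equal when the routine returns. An arc with one index in $I$ and the other outside $I$ is a conflict both before and after the call. An arc with both indices outside $I$ is unaffected. An arc that lies in no $X$-tree, or in no $Y$-tree, never becomes a conflict.

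There are at most six pairs of blocks, and both indices of any conflict lie in one such pair. The claim follows. ∎

Finally, replace each arc of each bibranching by the arcs of $A$ on its route. By Claim 2 and the observation at the end of Section 1, this gives $k$ disjoint strengthening sets.

## 3. COMPLEXITY

The total length of the routes may greatly exceed $m$, since they may share arcs of $A_0$. We therefore store a route only by its ends and the ordered list of its arcs in $A$. Until Turn has been applied, we also keep its initial arc. A disjoint family then takes $O(m)$ space.

In Phase 1, the map $\sigma$ is found by one search of $D$. The centres of $F$ and the network $N_F$ are constructed in time $O(m\log m)$. The flow problem in step 1 of Loop 1 has size $O(m\log m)$, capacities $O(m)$ and costs $O(m^2)$. The graph in step 2 has $LK=O(m\log m)$ edges. There are $O(\log^2m)$ iterations, so by (A1) and (A2) the loop takes time $m^{1+o(1)}$.

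The last flow $f$ has acyclic support, because all costs are positive and cancelling a cycle of $N$ does not change $z_f$. To decompose it, place $k$ tokens at each node of $T$ and process the nodes in topological order. At each node, concatenate the lists of tokens present there. At a node $a\in E$, split off the $z_f(a)$ tokens that stop. Split the remaining list among the leaving arcs according to their flow values.

With balanced search trees, a split or concatenation takes time $O(\log m)$, and there are $O(m)$ of them. At most one token visits a node $a\in A$, and we add $a$ to the front of the route of that token. So the stored form of all routes is obtained in time $O(m\log m)$.

Each Turn requires one deletion, one connectivity query and one insertion in a dynamic tree [21]. It changes the stored route in constant time. All Turns together take time $O(K\log m)$.

In Phase 2, the bipartite multigraph has at most $|A|$ edges, and the stored routes supply its preference lists. The proposal algorithm considers each edge at most once. This phase takes time $O(m)$. The skeleton $H$ has $O(m)$ arcs, so two calls to (A2) find the trees $X_i$ and $Y_i$ in time $m^{1+o(1)}$.

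For Phase 3, put $n:=|S|+|T|$. By Lemma 3, steps 1–4 of Merge$(I)$ take time $O(n|I|)$. An iteration of Loop 3, including the recursion and the counting of conflicts, therefore takes time $O(kn\log k)$. Initially there are at most $kn$ conflicts, so Claim 3 bounds the number of iterations by $O(\log(kn))$. This proves Theorem 2. In our application $kn\le2|A|$, and the phase takes time $O(m\log^2m)$.

It remains to determine $\tau$ and to control the error probability. We use binary search on $k$ between $0$ and $|A|/\max\{|S|,|T|\}$. For each positive value tried, each of the two runs of Phase 1 is attempted $O(\log m)$ times. Every subroutine call is stopped at its time bound. Returned flows are checked for feasibility, integrality and acyclicity, and returned packings are checked for validity. An attempt fails if a check fails or a step cannot be carried out.

A completed run thus always yields $k$ disjoint strengthening sets, so no value $k>\tau$ is accepted. There are only polylogarithmically many subroutine calls. Repeating each $O(\log m)$ times, and keeping the cheapest flow or any valid packing, makes them all correct with high probability. By Claim 1, every tested value $k\le\tau$ is then accepted with high probability. This proves Theorem 1.

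Theorem 2 also improves the bound of [14]. An $S$–$T$ connector of an undirected graph contains a spanning tree of the graph with $S$ contracted, and one of the graph with $T$ contracted. Given $k$ disjoint trees of each kind, orient the first kind away from $S$ and the second towards $T$. The orientations agree on common edges, and every bibranching of the oriented graph is a connector. Thus the term $O(nm)$ in [14] can be replaced by $O(m\log^2m)$. With (A2), a maximum packing of connectors is found in time $m^{1+o(1)}$ with high probability.

## REFERENCES

1. J. Bang-Jensen, A. Frank, and B. Jackson, Preserving and increasing local edge-connectivity in mixed graphs, *SIAM J. Discrete Math.* **8** (1995), 155–178.
2. A. Bhalgat, R. Hariharan, T. Kavitha, and D. Panigrahi, Fast edge splitting and Edmonds' arborescence construction for unweighted graphs, in *Proc. SODA*, 2008.
3. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in *Proc. FOCS*, 2022.
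4. J. Davies and C. McDiarmid, Disjoint common transversals and exchange structures, *J. London Math. Soc.* (2) **14** (1976), 55–62.
5. J. Edmonds, Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications*, 1970, 69–87.
6. J. Edmonds, Edge-disjoint branchings, in *Combinatorial Algorithms*, 1973, 91–96.
7. J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* **1** (1977), 185–204.
8. P. Feofiloff and D. H. Younger, Directed cut transversal packing for source-sink connected graphs, *Combinatorica* **7** (1987), 255–263.
9. T. Fleiner, A fixed-point approach to stable matchings and some applications, *Math. Oper. Res.* **28** (2003), 103–126.
10. H. Fleischmann, J. Li, T. Saranurak, and B. Wang, Directed global minimum cut in almost-linear time, arXiv:2610.10898, 2026.
11. S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.
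12. H. N. Gabow and O. Kariv, Algorithms for edge coloring bipartite graphs and multigraphs, *SIAM J. Comput.* **11** (1982), 117–129.
13. L. Georgiadis and R. E. Tarjan, Dominator tree certification and independent spanning trees, arXiv:1210.8303, 2012.
14. J. Keijsper, An algorithm for packing connectors, *J. Combin. Theory Ser. B* **74** (1998), 397–404.
15. J. Keijsper and R. Pendavingh, An efficient algorithm for minimum-weight bibranching, *J. Combin. Theory Ser. B* **73** (1998), 130–145.
16. A. R. Klivans and D. Spielman, Randomness efficient identity testing of multivariate polynomials, in *Proc. STOC*, 2001.
17. C. St. J. A. Nash-Williams, Decomposition of finite graphs into forests, *J. London Math. Soc.* **39** (1964), 12.
18. J. S. Pym, The linking of sets in graphs, *J. London Math. Soc.* **44** (1969), 542–550.
19. A. Schrijver, Min-max relations for directed graphs, *Ann. Discrete Math.* **16** (1982), 261–280.
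20. A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
21. D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, *J. Comput. System Sci.* **26** (1983), 362–391.
22. D. R. Woodall, Menger and König systems, in *Theory and Applications of Graphs*, Lecture Notes in Math. 642, Springer, 1978, 620–635.
23. *Exact (min-cost) arborescence packing and tree packing in almost-linear time*, arXiv:2612.22926, 2026, Theorems 1.1 and 1.2.
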